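# On regression estimation with arbitrary ergodic responses: a dichotomy for Markov designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Regression estimation is studied when the law of the covariate process (the design) is fixed and the responses are only required to be jointly stationary and ergodic with it. For a stationary ergodic Markov design exactly one of two cases occurs. In the first, partitioning estimates and kernel estimates with continuous regular kernels are strongly $L_2$ consistent for all bounded responses, under the conditions on the smoothing parameters known from independent data. In the second, no estimate at all is weakly consistent for all binary responses. The first case occurs if and only if the chain has no bottlenecks, a condition strictly weaker than positive Harris recurrence. For an arbitrary stationary ergodic design, if any estimate is strongly consistent for all binary responses, then a nested partitioning estimate is strongly consistent for all square integrable responses, provided it is refined slowly enough, at a rate depending only on the design. This applies to all such designs which are pairwise independent or strongly mixing.

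**Keywords** Regression estimation · Strong universal consistency · Local averaging estimates · Ergodic processes · Markov chains

## 1 Introduction

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a stationary and ergodic sequence of $\mathbb R^d\times\mathbb R$-valued random vectors with $\mathbf EY_0^2<\infty$. Denote the distribution of $X_0$ by $\mu$, and let $m(x)=\mathbf E\{Y_0|X_0=x\}$ be the regression function. An estimate is a sequence of measurable functions $m_n(x)=m_n(x,X_1,Y_1,\dots,X_n,Y_n)$. It is called **strongly consistent** if

$$\int|m_n(x)-m(x)|^2\mu(dx)\to0\quad a.s.,$$

and **weakly consistent** if this convergence holds in probability.

Two classical estimates average the responses locally. The *partitioning estimate* is

$$m_n(x)=\frac{\sum_{i=1}^nY_i\,I_{A_n(x)}(X_i)}{\sum_{i=1}^nI_{A_n(x)}(X_i)},$$

where $A_n(x)$ is the cell of a partition $\mathcal P_n$ which contains $x$, and $0/0=0$. The usual conditions are

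$$\operatorname{diam}(A_n(x))\to0\ \text{ for all }x,\qquad \frac1n\,|\{A\in\mathcal P_n:A\cap S\neq\emptyset\}|\to0\ \text{ for all balls }S.\tag{1}$$

The *kernel estimate* is

$$m_n(x)=\frac{\sum_{i=1}^nY_i\,K\big(\frac{x-X_i}{h_n}\big)}{\sum_{i=1}^nK\big(\frac{x-X_i}{h_n}\big)},$$

and the usual conditions are

$$h_n\to0,\qquad n\,h_n^d\to\infty.\tag{2}$$

We call $K:\mathbb R^d\to[0,\infty)$ a *continuous regular kernel* if it is continuous, $K(0)>0$ and $\int\sup_{\|u-x\|\le1}K(u)\,dx<\infty$. The Epanechnikov and the Gaussian kernel are examples.

For independent data, Stone (1977) discovered that local averaging can be consistent for all distributions. Almost sure versions are due to Devroye et al. (1994) for nearest neighbor estimates, and to Hansmann et al. (2019) for boxed kernels and nested partitions under mild regularity of the smoothing parameters. See Györfi et al. (2002) for the general theory. Hansmann et al. regard these results as strong laws of large numbers for conditional expectations, and they prove them with ideas of Etemadi (1981). The ordinary strong law needs no independence at all, by Birkhoff's ergodic theorem. This raises the question of how much independence the strong law for conditional expectations needs.

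Some assumption is necessary. Györfi et al. (1998) showed that the partitioning estimate can fail for ergodic data, and Nobel (1999) showed that no estimate is weakly consistent for all ergodic processes. Positive results use one of the following:

- mixing conditions on the pairs $(X_i,Y_i)$ (Györfi et al. 1989; Irle 1997);
- martingale difference errors (Laïb and Louani 2010);
- a known bound on the Lipschitz constant or on the variation of $m$ (Yakowitz et al. 1999; Morvai et al. 1999);
- tuning parameters which depend on the unknown joint law (Steinwart et al. 2009).

For Markov chains the standard assumption is Harris recurrence (Yakowitz 1993). Yakowitz et al. (1999) found it "difficult to imagine a Markov condition weaker than Harris recurrence under which statistical inference is assured". Closest in spirit to the present paper is the work of Hanneke (2021, 2022), who asks which covariate processes admit universal learning. Stationarity of the covariates suffices for noiseless responses. For arbitrary responses it suffices for vanishing regret in online prediction, but this does not give an estimate of $m$.

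In this paper the dependence assumptions concern the covariates only. A **design** is a stationary and ergodic $\mathbb R^d$-valued process $(X_i)_{i\in\mathbb Z}$, identified with its law. A **response** for this design is any real-valued process $(Y_i)_{i\in\mathbb Z}$ such that $(X_i,Y_i)_{i\in\mathbb Z}$ is stationary and ergodic. It is **binary** if $Y_i\in\{-1,1\}$. Thus $Y_i$ may depend on all past and future covariates and on hidden variables with arbitrarily long memory. We ask for which designs the regression function can be estimated for all responses.

Set $\partial(A)=\mathbf P\{X_0\in A,\ X_1\notin A\}$. We say that the design has **no bottlenecks** if

$$\inf\{\partial(A):\ \delta\le\mu(A)\le1-\delta\}>0\quad\text{for every }\delta>0,\tag{3}$$

where $\inf\emptyset=\infty$. For group actions this property is called strong ergodicity (cf. Schmidt 1980).

For Markov designs, (3) is the complete answer (Theorem 2). If (3) holds, the partitioning and kernel estimates above are strongly consistent for all bounded responses, under (1) and (2) alone. If (3) fails, no estimate is weakly consistent for all binary responses, even if the transition probabilities are known. Condition (3) holds for some chains which are not Harris recurrent. It fails for the autoregression $X_{i+1}=(X_i+\epsilon_{i+1})/2$ with fair coin tosses $\epsilon_i$.

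For general designs we show that (3) is still necessary. We also show that whenever any estimate is strongly consistent for all binary responses, a slowly refined nested partitioning estimate is strongly consistent for all square integrable responses (Theorem 3). Etemadi's hypothesis of pairwise independence, imposed on the design alone, is sufficient for this.

The main tool is an ergodic theorem for growing partitions (Theorem 1). Its proof covers the time axis greedily by intervals, as in Katznelson and Weiss (1982). It then builds many almost orthogonal layers which are all correlated with the noise, a scheme taken from the proof of the return times theorem in the appendix to Bourgain (1989). Other borrowed ideas are credited where they are used.

The following notation is used. All sets, functions and partitions are measurable. $I_A$ is the indicator of $A$, $S_R$ is the closed ball of radius $R$ around $0$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. The number of cells of $\mathcal P$ is $|\mathcal P|$, and $\mathcal P\vee\mathcal Q$ is the common refinement of $\mathcal P$ and $\mathcal Q$. The shift on sequences is denoted by $T$, and $(a,b]=\{a+1,\dots,b\}$ for integers $a<b$. Finally,

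$$\mu_n(A)=\frac1n\sum_{i=1}^nI_A(X_i),\qquad\nu_n(A)=\frac1n\sum_{i=1}^nY_iI_A(X_i),\qquad\nu(A)=\int_Am\,d\mu.$$

Section 2 contains the results and Sect. 3 the proofs.

## 2 Main results

The conditions of the first theorem involve only the design, while its conclusion holds for every bounded response.

**Theorem 1** *Let $(X_i)$ be a design and let $\mathcal P_1,\mathcal P_2,\dots$ be finite partitions of $\mathbb R^d$. Set*

$$D_n(f)=\sum_{A\in\mathcal P_n}\Big|\int_Af\,d\mu_n-\int_Af\,d\mu\Big|,$$

*and assume the following two conditions.*

*(B1)* $\displaystyle\lim_{N\to\infty}\ \sup_{|f|\le1}\ \mathbf E\sup_{n\ge N}D_n(f)=0.$

*(B2) Let $k,L\in\mathbb N$. For each $n$ let $\mathcal F_n$ be any set of at most $2^{|\mathcal P_n|}$ functions $F:(\mathbb R^d)^L\to[-1,1]$ which depend on each argument only through its cell in $\mathcal P_1\vee\dots\vee\mathcal P_k\vee\mathcal P_n$. Then*

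$$\max_{F\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^nF(X_i,\dots,X_{i+L-1})-\mathbf EF(X_1,\dots,X_L)\Big|\to0\quad a.s.$$

*Then for every bounded response*

$$\sum_{A\in\mathcal P_n}|\nu_n(A)-\nu(A)|\to0\quad a.s.\tag{4}$$

*Moreover, the partitioning estimate satisfies $\|m_n-\bar m_n\|_1\to0$ a.s., where $\bar m_n(x)=\nu(A_n(x))/\mu(A_n(x))$.*

The next theorem is the main result.

**Theorem 2** *Let the design be a stationary and ergodic Markov chain on $\mathbb R^d$. The following statements are equivalent.*

*(i) The design has no bottlenecks.*

*(ii) Every partitioning estimate satisfying (1), and every kernel estimate with a continuous regular kernel satisfying (2), is strongly consistent for all bounded responses.*

*(iii) Some estimate is strongly consistent for all responses with $\mathbf EY_0^2<\infty$.*

*(iv) Some estimate is weakly consistent for all binary responses.*

*In (iii) and (iv) the estimate may depend on the law of the design.*

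**Remark 1** A positive Harris recurrent chain has no bottlenecks. Indeed, the Cesàro means of its transition probabilities converge to $\mu$ in total variation. Hence

$$L\,\partial(A)\ge\frac1L\sum_{l=1}^L\mathbf P\{X_0\in A,\ X_l\notin A\}\to\mu(A)(1-\mu(A))\quad(L\to\infty),$$

uniformly in $A$. The converse is false. Consider the chain on $[0,1)^2$ with uniform $\mu$ which applies one of the four maps $(u,v)\mapsto(u\pm v,v)$, $(u,v\pm u)$ modulo one, chosen uniformly at random. It satisfies $\partial(A)\ge c\,\mu(A)(1-\mu(A))$ for some $c>0$ (Gabber and Galil 1981). But from each starting point it can reach only countably many states.

**Remark 2** Let $X_{i+1}=(X_i+\epsilon_{i+1})/2$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. Then $\mu$ is uniform on $[0,1]$, and the binary digits of $X_i$ are $\epsilon_i,\epsilon_{i-1},\dots$. Let $A_k$ be the set of numbers with a majority of ones among their first $2k+1$ digits. Then $\mu(A_k)=1/2$ and $\partial(A_k)\le\binom{2k}k4^{-k}\to0$. So no estimate is weakly consistent for all binary responses of this design. By Rokhlin's lemma the same is true for every deterministic design $X_{i+1}=F(X_i)$ with nonatomic $\mu$.

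The last theorem needs no Markov property.

**Theorem 3** *Let $(X_i)$ be any design. Let $\mathcal R_1,\mathcal R_2,\dots$ be finite partitions, each refining the preceding one, which together generate the Borel sets.*

*(a) If (3) fails, then no estimate is weakly consistent for all binary responses.*

*(b) Suppose that some estimate is strongly consistent for all binary responses. Then there are integers $N(1)<N(2)<\dots$, depending only on the law of the design and on $(\mathcal R_k)$, with the following property. If $k_n\to\infty$ and $N(k_n)\le n$ for all large $n$, then the partitioning estimate with $\mathcal P_n=\mathcal R_{k_n}$ is strongly consistent for all responses with $\mathbf EY_0^2<\infty$.*

*(c) The hypothesis of (b) holds if*

$$\sup_{|f|\le1}\mathbf{Var}\Big\{\frac1L\sum_{i=1}^Lf(X_i)\Big\}\to0\quad(L\to\infty).\tag{5}$$

**Remark 3** Condition (5) holds for pairwise independent designs. It also holds for strongly mixing designs with any rate, since $|\mathbf{Cov}(f(X_0),f(X_l))|$ is at most four times the $l$-th mixing coefficient. For Markov designs, (3) and (5) are equivalent, by Theorem 3 and Lemma 2 below. For general designs, (3) is necessary and (5) is sufficient, and we do not have an explicit condition which is both.

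**Remark 4** Statement (ii) of Theorem 2 is restricted to bounded responses and continuous kernels. Square integrable responses are reached through Theorem 3(b), whose rate of refinement is not explicit. For independent pairs $(X_i,Y_i)$, the theorems of Hansmann et al. (2019) are therefore not special cases of ours.

## 3 Proofs

### 3.1 Proof of Theorem 1

We may assume $|Y_i|\le1/2$. Then $\xi_i=Y_i-m(X_i)$ satisfies $|\xi_i|\le1$. The sum in (4) is at most $D_n(m)+\Delta_n$, where

$$\Delta_n=\sum_{A\in\mathcal P_n}\Big|\frac1n\sum_{i=1}^n\xi_iI_A(X_i)\Big|=\max_{s\in\mathcal S_n}\frac1n\sum_{i=1}^n\xi_i\,s(X_i).$$

Here $\mathcal S_n$ is the set of $\{-1,1\}$-valued functions which are constant on the cells of $\mathcal P_n$. By (B1), $D_n(m)\to0$ a.s.

Shifting the data by one step changes $\Delta_n$ by at most $2/n$. By ergodicity, $\limsup_n\Delta_n$ is therefore a.s. equal to a constant, which we call $3\delta$. Assume $\delta>0$, and fix $r\in\mathbb N$ and $\eta\in(0,1)$ with

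$$\frac4r+18\eta<\delta^2.\tag{6}$$

*Step 1: Choice of $r$ time scales.* We choose integers $0=N_0'<N_1\le N_1'<\dots<N_r\le N_r'$ by induction. Write $\mathcal Q_j=\mathcal P_1\vee\dots\vee\mathcal P_{N_j'}$ and $\mathcal Q_0=\{\mathbb R^d\}$. Given $N_{j-1}'$, set

$$\mathcal G_{j,n}=\{s-\mathbf E_\mu(s|\mathcal Q_{j-1}):\ s\in\mathcal S_n\},$$

where the conditional expectation is taken to be zero on cells of measure zero. This set has at most $2^{|\mathcal P_n|}$ elements. They are bounded by $2$, constant on the cells of $\mathcal P_n\vee\mathcal Q_{j-1}$, and orthogonal in $L_2(\mu)$ to all functions which are constant on the cells of $\mathcal Q_{j-1}$.

For $|f|\le2$ and $b\in\mathbb Z$ let

$$U_j(f,b)=\max_{N_j\le n\le N_j'}\ \max_{g\in\mathcal G_{j,n}}\Big|\frac1n\sum_{i=b+1}^{b+n}g(X_i)f(X_i)-\int gf\,d\mu\Big|.$$

Then $U_j\le8$ and

$$U_j(f,0)\le2\sum_{C\in\mathcal Q_{j-1}}\ \sup_{n\ge N_j}D_n(fI_C).$$

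By (B1) we can choose $N_j>N_{j-1}'/\eta$ such that, whatever $N_j'$ will be,

$$\mathbf EU_j(f,0)\le\eta^2\quad\text{for all }|f|\le2.\tag{7}$$

Call an interval $(a,a+n]$ with $n\ge N_j$ *$j$-good* if there is a function $g\in\mathcal G_{j,n}$, called its witness, such that

$$\frac1n\sum_{i=a+1}^{a+n}\xi_i\,g(X_i)\ge2\delta\tag{8}$$

and

$$\frac1n\sum_{b=a}^{a+n-1}U_l(g,b)\le2\eta^2\quad\text{for all }1\le l<j.\tag{9}$$

We claim that a.s. $(0,n]$ is $j$-good for infinitely many $n$. Since $\mathbf E\{\xi_0|X_0\}=0$, the ergodic theorem gives

$$\max_{s\in\mathcal S_n}\Big|\frac1n\sum_{i=1}^n\xi_i\,\mathbf E_\mu(s|\mathcal Q_{j-1})(X_i)\Big|\le\sum_{C\in\mathcal Q_{j-1}}\Big|\frac1n\sum_{i=1}^n\xi_iI_C(X_i)\Big|\to0\quad a.s.$$

As $\limsup_n\Delta_n=3\delta$, for infinitely many $n$ some $g\in\mathcal G_{j,n}$ satisfies (8). Next, for $l<j$ and $g\in\mathcal G_{j,n}$, the variable $U_l(g,b)$ is a function of the cells of $X_{b+1},\dots,X_{b+N_l'}$ in $\mathcal Q_{j-1}\vee\mathcal P_n$. By (B2) and (7), a.s. (9) holds for all large $n$ and all $g\in\mathcal G_{j,n}$. This proves the claim.

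We complete the induction step by choosing $N_j'$ such that

$$\mathbf P\{(0,n]\text{ is }j\text{-good for some }n\in[N_j,N_j']\}\ge3/4.$$

*Step 2: Construction of $r$ layers.* Let $H\in\mathbb N$. For each $j$ we select disjoint subintervals of $(0,H]$ as follows. Start at $a=0$. If $a+N_j'\le H$ and some $(a,a+n]$ with $N_j\le n\le N_j'$ is $j$-good, select the shortest such interval and replace $a$ by $a+n$. Otherwise replace $a$ by $a+1$. Continue until $a=H$.

By the ergodic theorem, a.s. the number of uncovered points is at most $H/4+o(H)$ as $H\to\infty$. Fix a realization and a number $H$ such that, for every $j\le r$, the selected intervals cover at least $H/2$ points.

Set $G_j(i)=g(X_i)$ if $i$ lies in a selected interval of layer $j$ with witness $g$, and $G_j(i)=0$ otherwise. Then $|G_j|\le2$, and (8) gives

$$\sum_{i=1}^H\xi_iG_j(i)\ge\delta H.\tag{10}$$

*Step 3: The layers are almost orthogonal.* Let $l<j$, and let $(a,a+n]$ be an interval of layer $j$ with witness $g$. Let $(b,b+n']$ be an interval of layer $l$ contained in it, with witness $g'$. The function $g'$ is constant on the cells of $\mathcal Q_{j-1}$, so $\int g'g\,d\mu=0$. Since $|g'g|\le4$, for every integer $0\le t\le\eta n'$ we have

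$$\Big|\sum_{i=b+1}^{b+n'}g'(X_i)g(X_i)\Big|\le\Big|\sum_{i=b+t+1}^{b+t+n'}g'(X_i)g(X_i)\Big|+8t\le n'\,U_l(g,b+t)+8\eta n'.$$

There are at least $\eta n'$ such integers $t$. Averaging over them yields

$$\Big|\sum_{i=b+1}^{b+n'}G_l(i)G_j(i)\Big|\le\frac1\eta\sum_{t=0}^{n'-1}U_l(g,b+t)+8\eta n'.$$

By (9), the sum of these bounds over all intervals of layer $l$ inside $(a,a+n]$ is at most $10\eta n$. At most two further intervals of layer $l$ meet $(a,a+n]$. Each has length at most $N_l'\le\eta n$, so together they contribute at most $8\eta n$. Summing over the intervals of layer $j$, we get

$$\Big|\sum_{i=1}^HG_l(i)G_j(i)\Big|\le18\eta H.\tag{11}$$

*Step 4: Conclusion.* By (10), (11) and the Cauchy–Schwarz inequality,

$$(r\delta H)^2\le\Big(\sum_{i=1}^H\xi_i\sum_{j=1}^rG_j(i)\Big)^2\le H\sum_{i=1}^H\Big(\sum_{j=1}^rG_j(i)\Big)^2\le H\,(4rH+18\eta r^2H).$$

This contradicts (6). Hence $\delta=0$, and (4) holds.

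On a cell $A$ the partitioning estimate has a constant value $c$ with $|c|\le1/2$ and $c\,\mu_n(A)=\nu_n(A)$. Therefore

$$\|m_n-\bar m_n\|_1\le\sum_{A\in\mathcal P_n}\big(|\mu_n(A)-\mu(A)|+|\nu_n(A)-\nu(A)|\big).$$

The right-hand side tends to zero a.s. by (4), applied to $(Y_i)$ and to the constant response $1$. □

### 3.2 Proof of Theorem 2

The main work is to derive (B1) and (B2) from (3) for all partitions with $|\mathcal P_n|=o(n)$. Condition (3) says nothing about small sets, in which the chain may stay for a long time. Lemma 1 removes all of them at once.

In Lemmas 1–3, $(Z_i)$ is a stationary and ergodic Markov chain on a standard Borel space, with marginal distribution $\pi$ and transition operator $P$. We assume that it has no bottlenecks. For bounded $\varphi$ let

$$\mathcal E(\varphi)=\int\varphi\,(\varphi-P\varphi)\,d\pi=\tfrac12\,\mathbf E\{(\varphi(Z_0)-\varphi(Z_1))^2\},$$

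and let $\varphi_G$ be the $\pi$-mean of $\varphi$ on a set $G$.

Lemma 1 is a Markov chain version of the fact that strongly ergodic actions have a local spectral gap (Marrakchi 2018). The second half of its proof is the standard proof of Cheeger's inequality (cf. Lawler and Sokal 1988).

**Lemma 1** *For every $\epsilon\in(0,1/4]$ there are $\gamma\in(0,1]$ and a set $G$ with $\pi(G)\ge1-\epsilon$ such that for all bounded $\varphi$*

$$\int_G(\varphi-\varphi_G)^2d\pi\le\frac2{\gamma^2}\,\mathcal E(\varphi).$$

*Proof* Let $Q$ be the average of the laws of $(Z_0,Z_1)$ and $(Z_1,Z_0)$. By stationarity, $\partial(A)=\partial(A^c)=Q(A\times A^c)$. Choose $\gamma\in(0,1]$ such that $\partial(A)>\gamma$ whenever $\epsilon\le\pi(A)\le1-\epsilon$.

Consider the family of all sets $B$ with $\pi(B)\le\epsilon$ and $\partial(B)\le\gamma\pi(B)$. It contains $\emptyset$ and is closed under increasing countable unions. Start with $B_0=\emptyset$. Given $B_{j-1}$, choose a member $B_j\supseteq B_{j-1}$ whose measure is within $1/j$ of the supremum over all such members. Then $B=\bigcup_jB_j$ is a member which is maximal up to null sets. Set $G=B^c$.

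Let $A\subseteq G$ with $0<\pi(A)\le\pi(G)/2$. Then $\pi(A\cup B)\le1-\epsilon$ and

$$\partial(A\cup B)>\gamma\,\pi(A\cup B).$$

The last inequality follows from maximality if $\pi(A\cup B)\le\epsilon$, and from the choice of $\gamma$ otherwise. Since $\partial(A\cup B)\le Q(A\times(G\setminus A))+\partial(B)$, we obtain

$$Q(A\times(G\setminus A))\ge\gamma\,\pi(A).\tag{12}$$

Let $u\ge0$ be a bounded function on $G$ with $\pi\{u>0\}\le\pi(G)/2$. Apply (12) to the sets $\{u^2>t\}$, integrate over $t>0$, and use the Cauchy–Schwarz inequality:

$$2\gamma\int_Gu^2d\pi\le\int_{G\times G}|u(z)^2-u(z')^2|\,dQ\le2\Big(\int_Gu^2d\pi\Big)^{1/2}\Big(\int_{G\times G}(u(z)-u(z'))^2dQ\Big)^{1/2}.$$

Thus $\gamma^2\int_Gu^2d\pi\le\int_{G\times G}(u(z)-u(z'))^2dQ$. Let $a$ be a median of $\varphi$ on $G$. Adding this inequality for $u=(\varphi-a)_+$ and $u=(\varphi-a)_-$ gives $\gamma^2\int_G(\varphi-a)^2d\pi\le2\mathcal E(\varphi)$. Replacing $a$ by $\varphi_G$ does not increase the left-hand side. □

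The proof of the next lemma is a discrete time variant of the Feynman–Kac bound of Wu (2000). It requires neither reversibility nor aperiodicity.

**Lemma 2** *Let $M_n=o(n)$ and $\epsilon\in(0,1/4]$. Then*

$$\mathbf P\Big\{\max_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^nf(Z_i)-\int f\,d\pi\Big|\ge9\epsilon\ \text{ for some }n\ge N\Big\}\to0\quad(N\to\infty),$$

*uniformly over all sequences $(\mathcal F_n)$ in which $\mathcal F_n$ consists of at most $2^{M_n}$ functions bounded by $1$.*

*Proof* Take $G$ and $\gamma$ from Lemma 1, and set $\theta=\epsilon\gamma^2/10$ and $c=\theta\epsilon$. For $|f|\le1$ let

$$V=(f-f_G-\epsilon)\,I_G.$$

Let $\varphi$ be bounded, and write $a=\varphi_G$ and $\sigma^2=\int_G(\varphi-a)^2d\pi$. Since $\int_G(f-f_G)\,d\pi=0$ and $|f-f_G|\le2$,

$$\int V\varphi^2d\pi\le4|a|\,\pi(G)^{1/2}\sigma+2\sigma^2-\epsilon a^2\pi(G)\le\Big(\frac4\epsilon+2\Big)\sigma^2\le\frac5\epsilon\,\sigma^2.$$

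By Lemma 1 this gives

$$\theta\int V\varphi^2d\pi\le\mathcal E(\varphi).\tag{13}$$

The function $W=1/(1+c-\theta V)$ is positive and bounded. Set

$$u_n(z)=\sum_{k=1}^n\mathbf E\{W(Z_1)\cdots W(Z_k)\,|\,Z_1=z\}.$$

Then $u_n$ is bounded and $0\le u_n\le u_{n+1}=W\cdot(1+Pu_n)$. Hence $(1+c-\theta V)u_n\le1+Pu_n$. Multiply by $u_n$ and integrate to get

$$c\int u_n^2\,d\pi+\mathcal E(u_n)-\theta\int Vu_n^2\,d\pi\le\int u_n\,d\pi.$$

By (13) and Jensen's inequality, $\int u_n\,d\pi\le1/c$. Since $W\ge e^{\theta V-c}$, it follows that

$$\mathbf E\exp\Big(\theta\sum_{i=1}^nV(Z_i)-cn\Big)\le\frac1c,\qquad\text{so}\qquad\mathbf P\Big\{\sum_{i=1}^nV(Z_i)\ge2\epsilon n\Big\}\le\frac{e^{-cn}}c.$$

We have $|f_G-\int f\,d\pi|\le2\epsilon$, and therefore $f-\int f\,d\pi\le V+3\epsilon+2I_{G^c}$. Let $E_n$ be the event $\{\sum_{i=1}^nI_{G^c}(Z_i)\le2\epsilon n\}$, which does not depend on $f$. Applying the above to $f$ and to $-f$, we obtain

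$$\mathbf P\Big(E_n\cap\Big\{\Big|\frac1n\sum_{i=1}^nf(Z_i)-\int f\,d\pi\Big|\ge9\epsilon\Big\}\Big)\le\frac{2e^{-cn}}c.$$

The probability in the lemma is thus at most

$$\mathbf P\Big(\bigcup_{n\ge N}E_n^c\Big)+\frac2c\sum_{n\ge N}2^{M_n}e^{-cn}.$$

The first term tends to zero by the ergodic theorem, and the second because $M_n=o(n)$. □

**Lemma 3** *For every $L$, the Markov chain $Z_i'=(Z_i,\dots,Z_{i+L-1})$ has no bottlenecks.*

*Proof* Let $A$ be a set of blocks, $J_i=I_A(Z_i')$ and $\kappa=\mathbf P\{J_0=1,\ J_1=0\}$. Given $Z_0$, the variables $J_{1-L}$ and $J_0$ are independent. Denote their conditional means by $a(Z_0)$ and $b(Z_0)$, and set $A'=\{b\ge1/2\}$. Then

$$2L\kappa\ge\mathbf P\{J_{1-L}\ne J_0\}=\int\big(a(1-b)+(1-a)b\big)d\pi\ge\int\min\{b,1-b\}\,d\pi=\mathbf P\{J_0\ne I_{A'}(Z_0)\}.$$

Consequently $|\pi(A')-\mathbf P\{Z_0'\in A\}|\le2L\kappa$ and $\partial(A')\le(4L+1)\kappa$. So a violation of (3) by $(Z_i')$ would give a violation by $(Z_i)$. □

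**Lemma 4** *Suppose that for a given design (4) holds for all bounded responses and all sequences of finite partitions with $|\mathcal P_n|=o(n)$. Then statement (ii) of Theorem 2 holds.*

*Proof* Let $|Y_i|\le\beta$. Then $|m_n|\le\beta$, so it suffices to show $\|m_n-m\|_1\to0$ a.s.

*Partitioning estimate.* Fix $R$, and merge all cells which do not meet $S_R$. For large $n$ this gives finite partitions with $o(n)$ cells. The last inequality of Sect. 3.1 then shows $\int_{S_R}|m_n-\bar m_n|\,d\mu\to0$ a.s. Letting $R\to\infty$, we get $\|m_n-\bar m_n\|_1\to0$ a.s. Taking cell averages is a contraction of $L_1(\mu)$. By (1), the cell averages of a bounded continuous function converge to that function in $L_1(\mu)$. Such functions are dense, so $\|\bar m_n-m\|_1\to0$.

*Kernel estimate.* Choose $b>0$ and $\rho\in(0,1]$ with $K\ge b$ on $S_\rho$. Partition $\mathbb R^d$ into congruent cubes $C$ of diameter $\rho$. For $F\ge0$ set $[F]=b^{-1}\sum_C\sup_CF$. Regularity of $K$ implies $\sum_C\sup_{C+S_1}K<\infty$. Hence $[K]<\infty$, and by dominated convergence

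$$\big[\,|K-K(\cdot+t)|\,\big]\to0\quad(t\to0),\qquad\big[K\,I_{S_R^c}\big]\to0\quad(R\to\infty).\tag{14}$$

Let $q_n(x)=\int K((x-t)/h_n)\,\mu(dt)$, which is positive on the support of $\mu$. For $x\in z+h_nC$ we have $q_n(x)\ge b\,\mu(z+h_nC)$. This gives the covering bound of Devroye and Krzyżak (1989),

$$\int\frac{F((x-z)/h_n)}{q_n(x)}\,\mu(dx)\le[F]\quad(z\in\mathbb R^d).\tag{15}$$

For a finite signed measure $\tau$ set

$$(\mathcal K_n\tau)(x)=\frac1{q_n(x)}\int K\Big(\frac{x-z}{h_n}\Big)\tau(dz).$$

Let $\epsilon>0$. By (14) and (15), the point masses $\delta_z$ satisfy $\|\mathcal K_n\delta_z\|_1\le[K]$, and there is $\vartheta>0$ such that $\|\mathcal K_n\delta_z-\mathcal K_n\delta_{z'}\|_1\le\epsilon$ whenever $\|z-z'\|\le\vartheta h_n$. Take a grid of cubes of diameter $\vartheta h_n$, and let $\mathcal A_n$ be the set of those cubes which meet $S_R$. Then

$$\|\mathcal K_n\tau\|_1\le[K]\sum_{A\in\mathcal A_n}|\tau(A)|+\epsilon\,|\tau|(\mathbb R^d)+[K]\,|\tau|(S_R^c).$$

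By (2), $|\mathcal A_n|=o(n)$. Apply this bound to $\tau=\nu_n-\nu$, which satisfies $|\tau|\le\beta(\mu_n+\mu)$, and to $\tau=\mu_n-\mu$. Use (4) and the ergodic theorem, and then let $\epsilon\to0$ and $R\to\infty$. This yields

$$\|\mathcal K_n\nu_n-\mathcal K_n\nu\|_1\to0\quad\text{and}\quad\|\mathcal K_n\mu_n-1\|_1\to0\quad a.s.$$

Since $m_n\cdot\mathcal K_n\mu_n=\mathcal K_n\nu_n$ and $|m_n|\le\beta$, we get $\|m_n-\mathcal K_n\nu\|_1\to0$ a.s.

It remains to show that $\mathcal K_n(f\mu)\to f$ in $L_1(\mu)$ for $f=m$. By (15), the operators $f\mapsto\mathcal K_n(f\mu)$ have norm at most $[K]$ on $L_1(\mu)$. So it suffices to consider bounded uniformly continuous $f$. For such $f$ and every $t>0$, (15) gives

$$\|\mathcal K_n(f\mu)-f\|_1\le\sup_{\|x-z\|\le t}|f(x)-f(z)|+2\sup|f|\cdot\big[K\,I_{S_{t/h_n}^c}\big].$$

Now let $n\to\infty$, using (14), and then $t\to0$. □

*Proof of Theorem 2.* Assume (i), and let $|\mathcal P_n|=o(n)$. We have

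$$D_n(f)=\max_{s\in\mathcal S_n}\Big(\int sf\,d\mu_n-\int sf\,d\mu\Big)\le2\quad(|f|\le1).$$

So Lemma 2, with $\mathcal F_n=\{sf:s\in\mathcal S_n\}$, gives (B1). By Lemma 3, Lemma 2 also applies to the chain of blocks of length $L$, and this gives (B2). Theorem 1 and Lemma 4 now yield (ii).

Statement (ii) implies (iii) by Theorem 3(b), and (iii) trivially implies (iv). Finally, (iv) implies (i) by Theorem 3(a). The proof of Theorem 3 below does not use Theorem 2. □

**Remark 5** The same proof gives (ii) whenever $X_i=\psi(Z_i)$ for a measurable function $\psi$ and a chain $(Z_i)$ as in Lemmas 1–3. This covers hidden Markov designs and, by Lemma 3, vectors of lagged values of such chains.

### 3.3 Proof of Theorem 3

Write $X=(X_i)_{i\in\mathbb Z}$ for the whole path and $\mathbf P_X$ for its law.

*Proof of (a).* The response will be an infinite product of slowly varying signs. Constructions of this kind are familiar from the cohomology of group actions which are not strongly ergodic (cf. Schmidt 1980).

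Since (3) fails, there is $q<1$ and there are functions $s:\mathbb R^d\to\{-1,1\}$ with $|\int s\,d\mu|\le q$ for which

$$e(s)=\mathbf P\{s(X_0)\ne s(X_1)\}$$

is arbitrarily small. If $F$ is bounded and $\mathbf EF(X)=0$, then by stationarity

$$|\mathbf E\{s(X_0)F(X)\}|=\Big|\mathbf E\,\frac1n\sum_{i=1}^ns(X_i)F(T^iX)\Big|\le\mathbf E\Big|\frac1n\sum_{i=1}^nF(T^iX)\Big|+2n\,e(s)\sup|F|.$$

By the ergodic theorem it follows that, for each bounded $F$,

$$\mathbf{Cov}(s(X_0),F(X))\to0\quad\text{as }e(s)\to0.\tag{16}$$

Suppose that $(m_n)$ is weakly consistent for all binary responses. Let $F_1,F_2,\dots$ be functions bounded by $1$ whose linear span is dense in $L_2(\mathbf P_X)$. Starting with $p_0=1$ and $n_0=1$, we choose sign functions $s_j$ and integers $n_j$ inductively, and we set

$$p_j=s_1\cdots s_j,\qquad a_{j,t}=\mathbf E\{p_j(X_0)F_t(X)\}.$$

By (16) we can choose $s_j$ such that

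$$e(s_j)\le\frac{2^{-j}}{n_{j-1}}\qquad\text{and}\qquad|a_{j,t}|\le q\,|a_{j-1,t}|+\frac1j\quad(t\le j).\tag{17}$$

Then we choose $n_j>n_{j-1}$ such that

$$\mathbf E\Big|\frac1{n_j}\sum_{i=1}^{n_j}p_j(X_i)F_t(T^iX)-a_{j,t}\Big|\le\frac1j\quad(t\le j),\tag{18}$$

and such that, for each of the two responses $(p_j(X_i))_i$ and $(-p_j(X_i))_i$,

$$\mathbf P\{\|m_{n_j}\|_2\ge1/2\}\ge1-1/j.\tag{19}$$

This is possible because both responses are binary and their regression functions have norm one. Note that (17) implies $a_{j,t}\to0$ as $j\to\infty$, for every $t$.

Let $Y_0$ be uniform on $\{-1,1\}$ and independent of $X$, and set

$$Y_i=Y_0\,c_i(X),\qquad c_i(X)=\prod_{j=1}^\infty\big(s_j(X_0)\,s_j(X_i)\big)\quad(i\in\mathbb Z).$$

Since $\sum_je(s_j)<\infty$, a.s. only finitely many factors differ from $1$. We have $Y_{i+1}=Y_1c_i(TX)$, and $Y_1$ is again uniform and independent of $X$. Hence $(X_i,Y_i)$ is stationary, and $m=0$.

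By (17), with probability at least $1-2^{-j}$ none of the functions $s_l$ with $l>j$ changes its value along $X_0,\dots,X_{n_j}$. On this event

$$(Y_1,\dots,Y_{n_j})=\pm\big(p_j(X_1),\dots,p_j(X_{n_j})\big).\tag{20}$$

We check ergodicity. A bounded invariant random variable has the form $u(X)+Y_0w(X)$. Since $Y_0$ is uniform and independent of $X$, both summands are invariant. So $u$ is constant, and

$$|\mathbf E\{w(X)F_t(X)\}|=\Big|\mathbf E\Big\{Y_0w(X)\cdot\frac1{n_j}\sum_{i=1}^{n_j}Y_iF_t(T^iX)\Big\}\Big|\le\sup|w|\cdot\Big(|a_{j,t}|+\frac1j+2^{-j}\Big)$$

for $j\ge t$, by (18) and (20). Letting $j\to\infty$ shows $w=0$. Thus $(Y_i)$ is a binary response.

For this response, (19) and (20) give $\mathbf P\{\|m_{n_j}-m\|_2\ge1/2\}\ge1-2/j-2^{-j}$. This contradicts weak consistency. □

For part (b) we use a compactness argument of the kind found in semi-uniform ergodic theorems (cf. Sturman and Stark 2000). Let $\Omega=(\mathbb R^d)^{\mathbb Z}\times\{-1,1\}^{\mathbb Z}$.

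**Lemma 5** *Let $\mathcal C$ be a countable set of bounded functions on $\Omega$, each depending on finitely many coordinates. Then $\mathbf P_X$-almost every path $x$ has the following property. For all integers $n_t\to\infty$ and all $y^{(t)}\in\{-1,1\}^{\mathbb Z}$ there is a stationary law $\lambda$ on $\Omega$ with first marginal $\mathbf P_X$ such that, along a subsequence,*

$$\frac1{n_t}\sum_{i=0}^{n_t-1}F(T^ix,T^iy^{(t)})\to\int F\,d\lambda\quad\text{for all }F\in\mathcal C.$$

*Proof* Each $F\in\mathcal C$ is a finite sum of products of a function of $x$ and the indicator of a cylinder set in $y$. So for each $j$ there is a bounded continuous $F_j$ such that $e_{F,j}(x)=\max_y|F(x,y)-F_j(x,y)|$ has $\mathbf P_X$-integral at most $1/j$.

For almost every $x$, the measures $n^{-1}\sum_{i<n}\delta_{T^ix}$ converge weakly to $\mathbf P_X$, and the ergodic theorem holds at $x$ for all $e_{F,j}$. Fix such an $x$. The measures $n_t^{-1}\sum_{i<n_t}\delta_{(T^ix,T^iy^{(t)})}$ are tight, because their first marginals converge and the second factor of $\Omega$ is compact. Let $\lambda$ be the weak limit of a subsequence. It is stationary and has first marginal $\mathbf P_X$. The asserted convergence holds for each $F_j$. Hence it holds for $F$ up to an error of at most $2/j$, and $j$ is arbitrary. □

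*Proof of (b).* Let $(\tilde m_n)$ be strongly consistent for all binary responses. Define the following functions of the data:

$$\varphi_j=\min\{1,\|\tilde m_j\|_2\},\qquad\Phi_{k,N}=\max_{k\le j\le N}\varphi_j,\qquad\Phi_k=\sup_{j\ge k}\varphi_j,$$

$$\hat m_{k,n}=\sum_{A\in\mathcal R_k,\ \mu(A)>0}\frac{\nu_n(A)}{\mu(A)}\,I_A.$$

*Step 1: A comparison which is uniform in the response.* For $n\ge k$ and a path $x$ set

$$\Gamma_{k,n}(x)=\max_{y\in\{-1,1\}^{\mathbb Z}}\Big(\|\hat m_{k,n}\|_2-\frac1n\sum_{i=0}^{n-1}\Phi_{k,n}\circ T^i\Big)(x,y).$$

Only finitely many coordinates of $y$ enter here. We claim that for every $k$

$$\limsup_{n\to\infty}\Gamma_{k,n}(X)\le0\quad a.s.\tag{21}$$

Apply Lemma 5 to the functions $\Phi_{k,N}$ ($N\ge k$) and $y_1I_A(x_1)$ ($A\in\mathcal R_k$). Choose $n_t$ along which the upper limit is attained, and let $y^{(t)}$ be maximizers. Along the subsequence given by the lemma, $\|\hat m_{k,n_t}\|_2$ converges to

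$$r_k(\lambda)=\Big(\sum_{A\in\mathcal R_k,\ \mu(A)>0}\frac{\big(\int y_1I_A(x_1)\,d\lambda\big)^2}{\mu(A)}\Big)^{1/2}.$$

The lower limit of the subtracted averages is at least $\sup_N\int\Phi_{k,N}\,d\lambda=\int\Phi_k\,d\lambda$. So it suffices to show $r_k(\lambda)\le\int\Phi_k\,d\lambda$.

Since $\mathbf P_X$ is ergodic, almost every ergodic component $\lambda'$ of $\lambda$ has first marginal $\mathbf P_X$. Thus $\lambda'$ defines a binary response. Let $m'$ be its regression function. Then $\varphi_j\to\|m'\|_2$ holds $\lambda'$-a.s., and therefore

$$r_k(\lambda')\le\|m'\|_2\le\int\Phi_k\,d\lambda'.$$

Integrating over the components and using Minkowski's inequality proves (21).

By (21) and the ergodic theorem there are $N(1)<N(2)<\dots$ such that, with probability at least $1-2^{-k}$, for all $n\ge N(k)$

$$\Gamma_{k,n}(X)\le\frac1k\qquad\text{and}\qquad\max_{A\in\mathcal R_k,\ \mu(A)>0}\Big|\frac{\mu_n(A)}{\mu(A)}-1\Big|\le\frac1k.\tag{22}$$

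These numbers do not depend on the response. Let $(k_n)$ be as in the theorem. By the Borel–Cantelli lemma, a.s. (22) holds with $k=k_n$ for all large $n$.

*Step 2: Binary responses.* Fix $k$. For large $n$ we have $\Phi_{k_n,n}\le\Phi_k$. So (22) and the ergodic theorem give $\limsup_n\|\hat m_{k_n,n}\|_2\le\mathbf E\Phi_k$ a.s. By the strong consistency of $(\tilde m_n)$, $\mathbf E\Phi_k\to\|m\|_2$ as $k\to\infty$. Hence

$$\limsup_{n\to\infty}\|\hat m_{k_n,n}\|_2\le\|m\|_2\quad a.s.$$

Let $m^{(k)}=\mathbf E_\mu(m|\mathcal R_k)$. For fixed $k$, $\hat m_{k,n}\to m^{(k)}$ a.s. Almost surely no $X_i$ lies in a cell of measure zero, and then $\hat m_{k,n}=\mathbf E_\mu(\hat m_{k_n,n}|\mathcal R_k)$ for $k_n\ge k$. By Pythagoras' theorem,

$$\limsup_{n\to\infty}\|\hat m_{k_n,n}-\hat m_{k,n}\|_2^2\le\|m\|_2^2-\|m^{(k)}\|_2^2=\|m-m^{(k)}\|_2^2\quad a.s.$$

The right-hand side tends to zero as $k\to\infty$, by martingale convergence. Thus

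$$\|\hat m_{k_n,n}-m\|_2\to0\quad a.s.\tag{23}$$

*Step 3: Square integrable responses.* By linearity, (23) holds for all responses with finitely many values. For any response, (22) and the Cauchy–Schwarz inequality give, for large $n$,

$$\|\hat m_{k_n,n}\|_2^2\le\sum_{A\in\mathcal R_{k_n},\ \mu(A)>0}\frac{\mu_n(A)}{\mu(A)}\cdot\frac1n\sum_{i=1}^nY_i^2I_A(X_i)\le\frac2n\sum_{i=1}^nY_i^2.$$

Let $\mathbf EY_0^2<\infty$ and $\epsilon>0$. Choose a function $\psi$ with finitely many values such that $\mathbf E(Y_0-\psi(Y_0))^2\le\epsilon^2$. Apply (23) to $(\psi(Y_i))$ and the last inequality to $(Y_i-\psi(Y_i))$. This gives $\limsup_n\|\hat m_{k_n,n}-m\|_2\le(\sqrt2+1)\epsilon$ a.s. So (23) holds for $(Y_i)$.

Finally, on each cell $A$ of positive measure the partitioning estimate equals $\hat m_{k_n,n}\cdot\mu(A)/\mu_n(A)$. By (22) these factors tend to one uniformly in $A$. □

*Proof of (c).* For $|f|\le1$ let $B_i=L^{-1}\sum_{l=0}^{L-1}f(X_{i+l})-\int f\,d\mu$. Then

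$$\Big|\int f\,d\mu_n-\int f\,d\mu\Big|\le\Big|\frac1n\sum_{i=1}^nB_i\Big|+\frac{4L}n.$$

The $L_2$ maximal ergodic inequality gives

$$\mathbf E\sup_{n\ge N}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|\le2\,(\mathbf EB_1^2)^{1/2}+\frac{4L}N.$$

By (5), the left-hand side therefore tends to zero as $N\to\infty$, uniformly in $|f|\le1$.

Using this and the ergodic theorem, choose $M(1)<M(2)<\dots$ with two properties. First,

$$\sup_{|f|\le1}\ \mathbf E\sup_{n\ge M(k)}\ \sum_{A\in\mathcal R_k}\Big|\int_Af\,d\mu_n-\int_Af\,d\mu\Big|\le2^{-k}.$$

Second, with probability at least $1-2^{-k}$, for all $n\ge M(k)$ and all $L\le k$,

$$\sum_{A_1,\dots,A_L\in\mathcal R_k}\Big|\frac1n\sum_{i=1}^n\prod_{l=1}^LI_{A_l}(X_{i+l-1})-\mathbf P\{X_1\in A_1,\dots,X_L\in A_L\}\Big|\le\frac1k.$$

Set $\mathcal P_n=\mathcal R_k$ for $M(k)\le n<M(k+1)$, and $\mathcal P_n=\mathcal R_1$ for $n<M(1)$. Summing the first property over all large $k$ gives (B1). Since the partitions are nested, the second property and the Borel–Cantelli lemma give (B2).

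By Theorem 1, $\|m_n-\bar m_n\|_1\to0$ a.s. for every binary response. By martingale convergence, $\|\bar m_n-m\|_1\to0$. As all these functions are bounded by $1$, this partitioning estimate is strongly consistent for all binary responses. □
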